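\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Dynamic Programming for Nonconvex Optimal Control Problems of Mean-Field Backward Stochastic Differential Equations with Jumps}
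\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the optimal control of multidimensional mean-field backward stochastic differential equations driven by a Brownian motion and a Poisson random measure. The driver is Lipschitz, the costs have Lipschitz constants of linear growth, and either the control set is bounded or the cost is coercive in the control. No convexity or Markov property is assumed. Firstly, we prove that the optimal cost, as a function of the terminal time and the terminal random variable, is the unique continuous viscosity solution of quadratic growth of a first-order Hamilton--Jacobi--Bellman equation on $L^2$. This is a form of the master equation that Karnam, Ma and Zhang derived for smooth value functions. Secondly, we suppose in addition that the data have Lipschitz Fr\'echet derivatives on $L^2$, the control set is convex, the control enters the driver linearly, and the running cost is strongly convex in the control alone. Then, for a dense $G_\delta$ set of terminal values, there is a unique optimal control, and the gradient of the value function decouples the stochastic Hamilton system. Existence can fail outside this set. Thirdly, without these additional assumptions, we construct for every terminal value a sampled feedback whose error is at most of the order of the square root of the time step.
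\end{abstract}

\section{Introduction}

In an optimal control problem for a backward stochastic differential equation (BSDE, for short), the terminal state is prescribed, and the cost involves the initial state, the trajectory and the martingale integrands. Such problems arise in hedging and in leader--follower games. They are time-inconsistent, because the present state depends on future controls. The mean-field BSDEs (MF-BSDEs, for short) of \cite{BDLP,BLP} add a second source of inconsistency. The dynamic programming principle (DPP) and the Hamilton--Jacobi--Bellman (HJB) equation are well developed for scalar BSDEs that obey a comparison theorem \cite{Peng} and for forward mean-field equations \cite{PW,ZTZ}. For multidimensional MF-BSDEs, the usual tools are the maximum principle and convexity.

In 2001, Lim and Zhou \cite{LZ} solved the linear-quadratic (LQ) problem for BSDEs. In 2016, Li, Sun and Xiong \cite{LSX} added mean-field terms, and Tang and Meng \cite{TM} added jumps. The paper \cite{TM}, which is our starting point, sets dynamic programming aside as ineffective. It obtains a unique optimal control from convexity, characterizes it by a fully coupled stochastic Hamilton system, and decouples that system by two Riccati equations. Later work allows random coefficients \cite{SW}, and indefinite weights for which the cost functional is still convex \cite{SWX,WZ}. For nonlinear mean-field forward-backward systems, S{\o}jmark and Zhang \cite{SZ} prove a maximum principle and a verification theorem. Huang \cite{Huang} obtains classical solutions of an HJB equation under conditions that restore a flow property.

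The closest earlier work is that of Karnam, Ma and Zhang \cite{KMZ}, who treat Brownian BSDEs without mean-field terms. One of their approaches recovers the optimal value from the zero set of the value function of an auxiliary forward problem. In another, they regard the optimal cost $V(t,\eta)$ as a function of the \emph{terminal} time and the \emph{terminal} random variable. They prove a DPP for this function and, assuming that it is smooth, derive a first-order master equation. We adopt their value function. We differentiate in time along the conditional expectations $\E_t\xi$, where they use stopped paths, and the equation then reads
\begin{equation}\label{hjb}
\frac{d}{dt}V(t,\E_t\xi)+H\big(t,\E_t\xi,\nabla_t\xi,DV(t,\E_t\xi)\big)=0 .
\end{equation}
Here $\xi$ ranges over $L^2$, $DV$ is the gradient in $L^2$, and $\nabla_t\xi$ is the integrand at time $t$ in the martingale representation of $\xi$.

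The value function need not be differentiable, even for quadratic data (Example \ref{ex:non}). To our knowledge, no uniqueness theorem for nonsmooth solutions of \eqref{hjb} has been available, even in the setting of \cite{KMZ}. The obstacle is the term $\nabla_t\xi$. It enters nonlinearly, it is defined only for almost every $t$, and its values at two different times are unrelated. So the usual doubling of the time variable, as in \cite{CL}, does not apply.

We prove the following results. The coefficients may be random, merely measurable in time, and dependent on the joint law of the state, both martingale integrands and the control.
\begin{itemize}
\item Under Assumption \ref{a1} (Lipschitz driver, costs of quadratic type, bounded or coercively penalized controls), $V$ is the only continuous viscosity solution of \eqref{hjb} with quadratic growth and the given initial value (Theorem \ref{main}). The underlying comparison principle does not need a convex Hamiltonian and includes a stability estimate (Theorem \ref{comp}).
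\item If Assumption \ref{a2} also holds (data smooth on $L^2$, convexity in the control only), then the three conclusions of \cite{TM} persist for a dense $G_\delta$ set of terminal values: the optimal control exists and is unique, the Hamilton system is solvable, and it is decoupled, now by $DV$ (Theorem \ref{gen}). The horizon is arbitrary, and the probability space is not enlarged.
\item Under Assumption \ref{a1} alone, $V$ yields for every terminal value a feedback with time step $h$ that is optimal up to $O(\sqrt h)$ (Theorem \ref{feed}).
\end{itemize}

The comparison proof uses the identity $\frac{d}{dt}\|\E_t(\xi-\xi')\|^2=\|\nabla_t\xi-\nabla_t\xi'\|^2$. Through it, a quadratic penalty on the state also penalizes the martingale integrand. This lets us turn the viscosity inequalities into inequalities over a common time interval, which can be added.

Several tools are borrowed. Absolutely continuous test functions of time, and the use of dissipation to control an unbounded term, go back to Ishii \cite{I85,I92}. Lemma \ref{vp} is a variant of the Borwein--Preiss principle \cite{BP} with ordered times, a device also used for path-dependent equations \cite{Zhou}. Generic existence through differentiability of a value function is the method of Ekeland and Lebourg \cite{EL}; see \cite{CF} for the link with unique optimal trajectories in deterministic control. The feedback is a backward version of extremal aiming \cite{KS,CLSS}.

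Section 2 states the problem. Section 3 proves the DPP and shows that $V$ is a viscosity solution, and Section 4 proves uniqueness. Section 5 treats the Hamilton system and the representation of optimal controls.

\section{Notations and Formulation of Problem}

\subsection{Notations}

Fix $T>0$. A complete probability space carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$ with intensity $\nu(de)ds$, where $\nu$ is $\sigma$-finite on a standard Borel space $E$. The compensated measure is $\tilde\mu$. The augmented filtration $\{\mathscr F_t\}$ is generated by $W$, $\mu$ and a countably generated initial $\sigma$-field independent of them. In particular, problems with a positive initial time are covered. We use the following notations.

\begin{itemize}
\item $\E_t=\E[\,\cdot\,|\mathscr F_t]$; $\la\cdot,\cdot\ra$ and $\|\cdot\|$ are the inner product and norm of $L^2(\Omega)$.
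\item $\cH_t=L^2(\mathscr F_t;\R^n)$ and $\cZ_t=L^2(\mathscr F_t;\R^{n\times d}\times L^2(\nu;\R^n))$.
\item $U\subset\R^m$ is a closed set, translated so that $0\in U$, and $\cU_t=L^2(\mathscr F_t;U)$.
\item $\cA[0,t]$ is the set of predictable $U$-valued processes with $\|u\|_\cA^2=\int_0^t\|u(s)\|^2ds<\infty$.
\item $\Gamma\,dM=Z\,dW+\int_ER(e)\tilde\mu(de,ds)$ for a pair $\Gamma=(Z,R)$.
\item $\nabla\xi$ is the predictable integrand in the representation $\xi=\E_0\xi+\int_0^T\nabla_s\xi\,dM(s)$ of $\xi\in\cH_T$.
\item $\cD=\{(t,\eta):t\in[0,T],\ \eta\in\cH_t\}$, with the metric of $[0,T]\times\cH_T$.
\item $Dv(t,\eta)\in\cH_t$ is the Fr\'echet gradient of $v(t,\cdot)$ on $\cH_t$.
\end{itemize}
We identify square-integrable predictable processes with square-integrable Borel maps into $L^2(\Omega)$ whose value at $s$ is $\mathscr F_s$-measurable for almost every $s$. If $dY=a\,ds+\Gamma dM$ and $dY'=a'ds+\Gamma'dM$ are square integrable, It\^o's formula gives
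\begin{equation}\label{ito}
\frac{d}{ds}\la Y,Y'\ra=\la a,Y'\ra+\la Y,a'\ra+\la\Gamma,\Gamma'\ra .
\end{equation}
We also have $\|\E_t\xi-\E_s\xi\|^2=\int_s^t\|\nabla_r\xi\|^2dr$. Hence $t\mapsto\E_t\xi$ is continuous, and $\cD$ is closed.

\subsection{Formulation of Problem}

For $(t,\eta)\in\cD$ and $u\in\cA[0,t]$, the state equation is
\begin{equation}\label{state}
dY(s)=f(s,Y(s),\Gamma(s),u(s))\,ds+\Gamma(s)\,dM(s),\quad s\in[0,t],\qquad Y(t)=\eta,
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(t,\eta;u)=g(Y(0))+\int_0^t\ell(s,Y(s),\Gamma(s),u(s))\,ds .
\end{equation}
The coefficients act on random variables:
\[
f(s,\cdot):\cH_s\times\cZ_s\times\cU_s\to\cH_s,\qquad \ell(s,\cdot):\cH_s\times\cZ_s\times\cU_s\to\R,\qquad g:\cH_0\to\R .
\]
They are jointly Borel in all variables. With $\theta=(y,z,u)$, the main example is
\[
f(s,\theta)=\tilde f(s,\omega,\theta(\omega),\mathrm{Law}(\theta)),\qquad
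\ell(s,\theta)=\E\big[\tilde\ell(s,\omega,\theta(\omega),\mathrm{Law}(\theta))\big].
\]

\begin{pro}\label{prob}
For $(t,\eta)\in\cD$, determine $V(t,\eta)=\inf_{u\in\cA[0,t]}J(t,\eta;u)$, and find controls that attain or approach this value.
\end{pro}

A control is \emph{$\eps$-optimal} if $J(t,\eta;u)\le V(t,\eta)+\eps$. The first assumption below is in force throughout. The second is used only in Sections 5.1 and 5.2.

\begin{ass}\label{a1}
The maps $f$ and $\ell$ are continuous in $u$. There is $L\ge1$ such that, with $x=(y,z)$,
\begin{align*}
\|f(s,x,u)-f(s,x',u)\|&\le L\|x-x'\|, &\|f(s,0,u)\|&\le L(1+\|u\|),\\
|\ell(s,x,u)-\ell(s,x',u)|&\le L(1+\|x\|+\|x'\|+\|u\|)\|x-x'\|, &|\ell(s,0,u)|&\le L(1+\|u\|^2),\\
|g(y)-g(y')|&\le L(1+\|y\|+\|y'\|)\|y-y'\|, &|g(0)|&\le L .
\end{align*}
Moreover, either $U$ lies in the ball of radius $L$, or $\ell\ge L^{-1}\|u\|^2-L$ and $g\ge-L$.
\end{ass}

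\begin{ass}\label{a2}
The set $U$ is convex, and $f=f_0(s,y,z)+\mathcal B_su$, where $\mathcal B_s:L^2(\mathscr F_s;\R^m)\to\cH_s$ is linear with norm at most $L$. The function $\ell$ is defined for all $u\in L^2(\mathscr F_s;\R^m)$, and $u\mapsto\ell(s,y,z,u)-L^{-1}\|u\|^2$ is convex. The maps $f_0(s,\cdot)$, $\ell(s,\cdot)$ and $g$ have $L$-Lipschitz Fr\'echet derivatives, of norm at most $L$ at the origin.
\end{ass}

\begin{rmk}
The LQ problem of \cite{TM}, with bounded nonnegative weights and uniformly positive control weights, satisfies both assumptions. Assumption \ref{a2} allows that linear state equation with bounded random coefficients, further drift terms $b(\E[\psi(y,z)])$ where $b$ and $\psi$ have bounded first and second derivatives, and costs that are not convex in $(y,z)$. It excludes drivers that are nonlinear pointwise in $\omega$, such as $\sin y$, since these are not Fr\'echet differentiable on $L^2$. Assumption \ref{a1} allows such drivers.
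\end{rmk}

Unless stated otherwise, $K$ denotes a constant that depends only on $L$ and $T$ and may change from line to line.

\begin{lem}\label{bsde}
Let $dY=a\,dr+\Gamma dM$ be square integrable on $[s,t]$, in any dimension, and suppose that $\|a(r)\|\le L'(\|Y(r)\|+\|\Gamma(r)\|)+b(r)$ with $b\ge0$. Then
\begin{equation}\label{stab}
\sup_{s\le r\le t}\|Y(r)\|+\Big(\int_s^t\|\Gamma\|^2dr\Big)^{1/2}\le K(L',T)\Big(\|Y(t)\|+\int_s^tb\,dr\Big).
\end{equation}
Equation \eqref{state} has a unique square-integrable solution. For this solution, the left side of \eqref{stab} is at most $K(1+\|\eta\|+\|u\|_\cA)$.
\end{lem}

\begin{proof}
By \eqref{ito}, $\frac d{dr}\|Y\|^2\ge\frac12\|\Gamma\|^2-2(L'+L'^2)\|Y\|^2-2b\|Y\|$. The inequalities of Gronwall and Young give \eqref{stab}. Existence follows from martingale representation and the usual contraction argument for the squared norm $\int_0^te^{\lambda r}(\|Y\|^2+\|\Gamma\|^2)dr$ with $\lambda$ large. That argument uses only the Lipschitz bound in $L^2$. The remaining claims follow from \eqref{stab}.
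\end{proof}

For $\chi=(y,z,p)\in\cH_s\times\cZ_s\times\cH_s$, the Hamiltonian is
\begin{equation}\label{ham}
H(s,\chi)=\sup_{u\in\cU_s}\big\{\la p,f(s,y,z,u)\ra-\ell(s,y,z,u)\big\}.
\end{equation}

\begin{lem}\label{hlem}
Any $u$ that attains \eqref{ham} up to $1$ satisfies $\|u\|\le K(1+\|\chi\|)$. The function $H$ is Borel, and for some $K_0=K_0(L,T)$,
\begin{equation}\label{H}
|H(s,0)|\le K_0,\qquad |H(s,\chi)-H(s,\chi')|\le K_0(1+\|\chi\|+\|\chi'\|)\|\chi-\chi'\| .
\end{equation}
For every square-integrable predictable process $\chi(\cdot)$ and every $\eps\in(0,1]$, some admissible control attains $H(s,\chi(s))$ up to $\eps$ for almost every $s$.
\end{lem}

\begin{proof}
The first claim is trivial for bounded $U$. In the coercive case it follows by comparison with $u=0$. Together with Assumption \ref{a1}, it gives \eqref{H}.

For each rational $q\in[0,T]$, take a countable dense set of elements $v\in\cU_q$, and enumerate the processes $v\mathbf 1_{\{s\ge q\}}$ as $u^1,u^2,\dots$. For $u\in\cU_s$, a measurable nearest point of $U$ to $\E_qu$ lies within $2\|\E_qu-u\|$ of $u$. Hence $\{u^j(s)\}_j$ is dense in $\cU_s$, and \eqref{ham} is a countable supremum of Borel functions. For the last claim, select at each time the first index that attains the supremum up to $\eps$.
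\end{proof}

\section{Dynamic Programming and Existence of a Viscosity Solution}

We begin with the DPP, which in the Brownian case is due to \cite{KMZ}, and with estimates for $V$.

\begin{lem}\label{dpplem}
After increasing $K_0$, we have
\begin{align}
|V(t,\eta)|&\le K_0(1+\|\eta\|^2),\label{growth}\\
|V(t,\eta)-V(t,\eta')|&\le K_0(1+\|\eta\|+\|\eta'\|)\|\eta-\eta'\| .\label{lip}
\end{align}
Every $1$-optimal control satisfies $\|u\|_\cA\le K(1+\|\eta\|)$. Moreover $V(0,\cdot)=g$, and for $s\le t$,
\begin{equation}\label{dpp}
V(t,\eta)=\inf_{u}\Big\{V(s,Y(s))+\int_s^t\ell(r,Y,\Gamma,u)\,dr\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Lemma \ref{bsde} gives $|J|\le K(1+\|\eta\|^2+\|u\|_\cA^2)$. Boundedness of $U$, or coercivity and comparison with $u=0$, yields the bound on $1$-optimal controls and \eqref{growth}. Using the same nearly optimal control for $\eta$ and $\eta'$, we obtain \eqref{lip} from \eqref{stab}. Finally, the solution on $[s,t]$ depends only on the control on $[s,t]$, and $J(t,\eta;u)=J(s,Y(s);u)+\int_s^t\ell\,dr$. Minimizing first over the control on $[0,s]$ gives \eqref{dpp}.
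\end{proof}

We measure a backward time step by
\[
\rho(s,t,\eta)=(t-s)(1+\|\eta\|^2)+\|\eta-\E_s\eta\|^2=\int_s^t\big(1+\|\eta\|^2+\|\nabla_r\eta\|^2\big)dr .
\]
This tends to zero as $s\uparrow t$, but it need not be $O(t-s)$. Given $(t,\eta)$ and $u$, write $f_r,\ell_r$ for the values of $f,\ell$ along the solution of \eqref{state}. Write $f_r^0,\ell_r^0$ for their values at $(r,\E_r\eta,\nabla_r\eta,u(r))$. Note that
\begin{equation}\label{Ys}
Y(s)=\E_s\eta-\E_s\int_s^tf_r\,dr .
\end{equation}

\begin{lem}\label{short}
Put $h=t-s>0$, $\rho=\rho(s,t,\eta)$ and $\rho_u=\rho+\int_s^t\|u\|^2dr$. Then
\begin{equation}\label{sh1}
\begin{aligned}
\int_s^t(\|f_r\|+\|f^0_r\|)\,dr&\le K\sqrt{h\rho_u},&\qquad \int_s^t\|f_r-f_r^0\|\,dr&\le Kh\sqrt{\rho_u},\\
\int_s^t|\ell_r|\,dr&\le K\rho_u,& \int_s^t|\ell_r-\ell_r^0|\,dr&\le K\sqrt h\,\rho_u .
\end{aligned}
\end{equation}
If $u$ is $\min(1,\rho)$-optimal, then $\rho_u\le K\rho$. Moreover,
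\begin{equation}\label{time}
|V(t,\eta)-V(s,\E_s\eta)|\le K\rho ,
\end{equation}
and $V$ is continuous on $\cD$.
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\int_s^t\|f_r^0\|dr\le K\sqrt{h\rho_u}$. Apply \eqref{stab} to $Y(r)-\E_r\eta$ with $b(r)=\|f_r^0\|$. This gives
\[
\sup_{s\le r\le t}\|Y(r)-\E_r\eta\|+\Big(\int_s^t\|\Gamma(r)-\nabla_r\eta\|^2dr\Big)^{1/2}\le K\sqrt{h\rho_u},
\]
and \eqref{sh1} follows from Assumption \ref{a1}.

If $u$ is zero or $1$-optimal, then $\|Y(s)\|\le K(1+\|\eta\|)$. So \eqref{lip} and \eqref{Ys} give
\[
|V(s,Y(s))-V(s,\E_s\eta)|\le K(1+\|\eta\|)\sqrt{h\rho_u}\le K\sqrt{\rho\rho_u}.
\]
With $u=0$ in \eqref{dpp}, we get $V(t,\eta)\le V(s,\E_s\eta)+K\rho$. For a $\min(1,\rho)$-optimal control, we then have
\[
\int_s^t\ell_r\,dr\le V(t,\eta)+\rho-V(s,Y(s))\le K\rho+K\sqrt{\rho\rho_u}.
\]
In the coercive case this implies $\rho_u\le K\rho$, which is obvious for bounded $U$. The first inequality of the last display now gives the other half of \eqref{time}. Continuity follows from \eqref{lip} and \eqref{time}.
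\end{proof}

Let $C^1(\cD)$ be the set of continuous $\phi:\cD\to\R$ such that $D\phi$ exists and is continuous on $\cD$, and $t\mapsto\phi(t,\E_t\xi)$ is absolutely continuous for every $\xi\in\cH_T$. A \emph{classical solution} is an element of $C^1(\cD)$ that satisfies \eqref{hjb}, for every $\xi$, at almost every $t$. For $(t,\eta)\in\cD$, $p=D\phi(t,\eta)$ and $s<t$, put
\[
\cR_\phi(s,t,\eta)=\frac{1}{\rho(s,t,\eta)}\Big[\phi(t,\eta)-\phi(s,\E_s\eta)+\int_s^tH(r,\E_r\eta,\nabla_r\eta,\E_rp)\,dr\Big].
\]
The following definition applies to any Borel $H$ that satisfies \eqref{H}. It refers neither to controls nor to BSDEs.

\begin{dfn}
A continuous $v:\cD\to\R$ is a \emph{viscosity subsolution} of \eqref{hjb} if
\[
\liminf_{s\uparrow t}\cR_\phi(s,t,\eta)\le0
\]
whenever $\phi\in C^1(\cD)$, $t>0$, and $v-\phi$ has a local maximum at $(t,\eta)$ relative to $\{(s,x)\in\cD:s\le t\}$. It is a \emph{viscosity supersolution} if $\limsup_{s\uparrow t}\cR_\phi(s,t,\eta)\ge0$ at every such local minimum. A \emph{viscosity solution} is both.
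\end{dfn}

\begin{rmk}
An element $v$ of $C^1(\cD)$ is a viscosity solution if and only if it is a classical solution. Indeed, by \eqref{H}, replacing $\E_rp$ by $Dv(r,\E_r\eta)$ changes $\cR_v$ by $o(1)$. So $\cR_v\to0$ for a classical solution. At a maximum of $v-\phi$ we have $D\phi=Dv$ and $\cR_\phi\le\cR_v$, and minima are symmetric. Conversely, take $\phi=v$ and $\eta=\E_t\xi$, and use Lebesgue's differentiation theorem.
\end{rmk}

\begin{exa}
Let $U=\R^n$, $f=u$, $\ell=\|u\|^2+\|z\|^2$ and $g=\|y\|^2$, so that $H=\frac14\|p\|^2-\|z\|^2$. Differentiation shows that
\[
v(t,\eta)=\frac{\|\E_0\eta\|^2}{1+t}+\int_0^t\frac{\|\nabla_r\eta\|^2}{1+t-r}\,dr
\]
is a classical solution. By Theorem \ref{main} below, $v=V$. Even here, $(t,\xi)\mapsto V(t,\E_t\xi)$ is not uniformly continuous on bounded sets, as normalized Brownian increments over short intervals show.
\end{exa}

\begin{thm}\label{exist}
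Under Assumption \ref{a1}, $V$ is a viscosity solution of \eqref{hjb}.
\end{thm}

\begin{proof}
Fix $(t,\eta)$ with $t>0$ and $\phi\in C^1(\cD)$. Put $p=D\phi(t,\eta)$, $h=t-s\le1$ and $\rho=\rho(s,t,\eta)$. Consider controls, depending on $s$, with $\rho_u=O(\rho)$ as $s\uparrow t$. By \eqref{Ys} and \eqref{sh1}, $\|Y(s)-\E_s\eta\|=O(\sqrt{h\rho})=O(\rho)$. Since $D\phi$ is continuous,
\begin{equation}\label{taylor}
\phi(s,Y(s))=\phi(s,\E_s\eta)+\la p,Y(s)-\E_s\eta\ra+o(\rho).
\end{equation}
Use \eqref{Ys} and \eqref{sh1} again, together with $\sup_{s\le r\le t}\|\E_rp-\E_sp\|\to0$. We obtain
\begin{equation}\label{expand}
\phi(t,\eta)-\phi(s,Y(s))-\int_s^t\ell_r\,dr
=\phi(t,\eta)-\phi(s,\E_s\eta)+\int_s^t\big(\la\E_rp,f_r^0\ra-\ell_r^0\big)dr+o(\rho).
\end{equation}

Suppose that $V-\phi$ has a local maximum at $(t,\eta)$ in the sense of the definition. Choose $u$ attaining $H(r,\E_r\eta,\nabla_r\eta,\E_rp)$ up to $h$. By Lemma \ref{hlem}, $\rho_u=O(\rho)$. By \eqref{dpp}, the left side of \eqref{expand} is nonpositive for $s$ near $t$. Hence $\limsup_{s\uparrow t}\cR_\phi\le0$.

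At a local minimum, choose an $h^2$-optimal control. By Lemma \ref{short}, $\rho_u=O(\rho)$. The left side of \eqref{expand} is at least $-h^2$, and the integrand on the right is at most $H$. Hence $\liminf_{s\uparrow t}\cR_\phi\ge0$.
\end{proof}

\section{Comparison Principle and Uniqueness}

Balls of $\cH_t$ are not compact, so maximum points must be produced by perturbation. We have no bound on the time derivative of the perturbation. The next lemma ensures that this derivative has the favorable sign. It holds in any state dimension.

\begin{lem}\label{vp}
Let $S\subset\cD$ be closed, and let $F:S\to\R$ be continuous and bounded above. Fix $(t_0,x_0)\in S$ and $\kappa>0$. There are $(\hat t,\hat x)\in S$ and a function
\[
\Pi(t,x)=\sum_{k\ge0}\sigma_k\|x-\E_tx_k\|^2,\qquad \sigma_k>0,\quad \sum_k\sigma_k\le1,\quad \sup_k\|x_k\|<\infty,
\]
such that $F(\hat t,\hat x)\ge F(t_0,x_0)$, $\|D\Pi(\hat t,\hat x)\|\le\kappa$, and $(\hat t,\hat x)$ maximizes $F-\Pi$ on $S\cap\{t\le\hat t\}$. Moreover $\Pi\in C^1(\cD)$, and $t\mapsto\Pi(t,\E_t\xi)$ is nondecreasing for every $\xi$.
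\end{lem}

\begin{proof}
Let $\sigma\in(0,1]$ and $\sigma_k=2^{-k-1}\sigma$. Given $(t_j,x_j)$ for $j\le k$, put
\[
F_k(t,x)=F(t,x)-\sum_{j\le k}\sigma_j\|x-\E_tx_j\|^2,\qquad c_k=F_k(t_k,x_k).
\]
Choose $(t_{k+1},x_{k+1})\in S$ with $t_{k+1}\le t_k$ and
\[
F_k(t_{k+1},x_{k+1})\ge\max\Big\{c_k,\ \sup_{S\cap\{t\le t_k\}}F_k-4^{-k-1}\sigma_{k+1}\Big\}.
\]
The left side equals $c_{k+1}$, so $(c_k)$ is nondecreasing. For $j\ge k\ge1$, we have $F_k(t_j,x_j)\ge c_j\ge c_k$ and $F_{k-1}(t_j,x_j)\le c_k+4^{-k}\sigma_k$. Subtracting gives $\|x_j-\E_{t_j}x_k\|\le2^{-k}$.

The times $t_j$ decrease to a limit $\hat t$, and $\E_{t_j}x_k\to\E_{\hat t}x_k$ for each $k$. Hence $(x_j)$ is a Cauchy sequence. Let $\hat x$ be its limit. Then $(\hat t,\hat x)\in S$ and
\[
F_k(\hat t,\hat x)\ge c_k\ge\sup_{S\cap\{t\le\hat t\}}(F-\Pi)-4^{-k}\sigma_k .
\]
Letting $k\to\infty$ proves maximality and $(F-\Pi)(\hat t,\hat x)\ge c_0=F(t_0,x_0)$. By the Cauchy--Schwarz inequality, $\|D\Pi(\hat t,\hat x)\|^2\le4\sigma\Pi(\hat t,\hat x)\le4\sigma(\sup F-c_0)$. This is at most $\kappa^2$ for small $\sigma$. The last assertions follow from \eqref{ito}.
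\end{proof}

The next lemma is the main step. Its conclusion involves the integrand of the fixed variable $\eta$ on a whole interval, although the viscosity inequality is applied at other points, whose integrands are unknown.

\begin{lem}\label{key}
Let $H$ satisfy \eqref{H}, and let $v$ be a viscosity subsolution. Fix $t>0$, $\eta,p\in\cH_t$ and $c>0$. For $s\le t$, define
\begin{equation}\label{adef}
a(s)=\sup\big\{v(s,\E_s\eta+\zeta)-\la p,\zeta\ra-c\|\zeta\|^2:\ \zeta\in\cH_s,\ \|\zeta\|\le1\big\}.
\end{equation}
Suppose that $\lim_{s\uparrow t}a(s)=a(t)=v(t,\eta)$. Then, as $s\uparrow t$,
\[
a(t)-a(s)+\int_s^tH(r,\E_r\eta,\nabla_r\eta,\E_rp)\,dr\le o\big(t-s+\|\eta-\E_s\eta\|^2+\|p-\E_sp\|^2\big).
\]
\end{lem}

\begin{proof}
Write $H_r$ for the integrand, and put $\gamma_r=1+\|\nabla_r\eta\|^2+\|\nabla_rp\|^2$. Fix $\delta\in(0,1)$. Let $\theta(s)=\int_s^t(H_r-\delta\gamma_r)dr$ for $s\le t$, and $\theta=0$ after $t$. It suffices to show that
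\begin{equation}\label{claim}
a(t)\le a(s)-\theta(s)\qquad\text{for all $s<t$ close to $t$.}
\end{equation}

By \eqref{H}, there is $A\ge1$, depending only on $K_0$, $\|\eta\|$ and $\|p\|$, with the following property. If $\|y-\E_r\eta\|+\|q-\E_rp\|\le\kappa\le1$ and $\Delta=\|z-\nabla_r\eta\|$, then
\begin{equation}\label{Hloc}
|H(r,y,z,q)-H_r|\le A(\sqrt{\gamma_r}+\Delta)(\Delta+\kappa).
\end{equation}
Set $\kappa=\delta/(4A)$ and $\alpha=c+1+A+(1+2A)^2/\delta$. Define the test function
\[
\phi(r,x)=\la p,x-\E_r\eta\ra+\alpha\|x-\E_r\eta\|^2+\theta(r).
\]
On the closed set $S=\{(r,x)\in\cD:s\le r\le t,\ \|x-\E_r\eta\|\le1\}$, the function $F=v-\phi$ satisfies
\begin{equation}\label{Fb}
F(r,x)\le a(r)-\theta(r)-\|x-\E_r\eta\|^2,\qquad F(t,\eta)=a(t).
\end{equation}
Let $s$ be so close to $t$ that $a(r)-\theta(r)-a(t)\le\kappa^2/(2+4\alpha)^2$ on $[s,t]$, and suppose that \eqref{claim} fails at $s$.

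Apply Lemma \ref{vp} with starting point $(t,\eta)$ and with $\kappa/2$ in place of $\kappa$. Since $F(\hat t,\hat x)\ge a(t)$, \eqref{Fb} gives $\hat t>s$ and $(1+2\alpha)\|\hat x-\E_{\hat t}\eta\|\le\kappa/2$. So $v-(\phi+\Pi)$ has a local maximum at $(\hat t,\hat x)$ relative to $\cD\cap\{r\le\hat t\}$. The gradient $\hat p=D(\phi+\Pi)(\hat t,\hat x)$ satisfies
\[
\|\hat x-\E_{\hat t}\eta\|+\|\hat p-\E_{\hat t}p\|\le\kappa .
\]
This bound is preserved by $\E_r$ for $r\le\hat t$. Put $\Delta_r=\|\nabla_r\hat x-\nabla_r\eta\|$. By \eqref{ito}, \eqref{Hloc} and the monotonicity of $\Pi$, for almost every $r<\hat t$,
\begin{align*}
\frac d{dr}(\phi+\Pi)(r,\E_r\hat x)&+H(r,\E_r\hat x,\nabla_r\hat x,\E_r\hat p)\\
&\ge\alpha\Delta_r^2+\delta\gamma_r-\sqrt{\gamma_r}\,\Delta_r-A(\sqrt{\gamma_r}+\Delta_r)(\Delta_r+\kappa)\\
&\ge(\alpha-A)\Delta_r^2+\tfrac34\delta\gamma_r-(1+2A)\sqrt{\gamma_r}\,\Delta_r\\
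&\ge\Delta_r^2+\tfrac12\delta\gamma_r\ \ge\ \tfrac14\delta\big(1+\|\nabla_r\hat x\|^2\big).
\end{align*}
Integration gives $\cR_{\phi+\Pi}(r,\hat t,\hat x)\ge\delta/(4+4\|\hat x\|^2)$ for all $r<\hat t$. This contradicts the subsolution property.
\end{proof}

\begin{thm}\label{comp}
Let $H_1,H_2$ be Borel functions satisfying \eqref{H}. Let $v$ be a viscosity subsolution for $H_1$, and $w$ a viscosity supersolution for $H_2$. Assume that $v$ and $w$ satisfy \eqref{growth}, and that at least one of them satisfies \eqref{lip}. If, for some $\delta\ge0$,
\[
H_2(s,\chi)-H_1(s,\chi)\le\delta(1+\|\chi\|^2),\qquad v(0,\eta)-w(0,\eta)\le\delta(1+\|\eta\|^2)
\]
for all values of the arguments, then
\[
v(t,\eta)-w(t,\eta)\le K(K_0,T)\,\delta\,(1+\|\eta\|^2)^2\qquad\text{on }\cD .
\]
In particular, $v\le w$ if $H_1=H_2$ and $v(0,\cdot)\le w(0,\cdot)$.
\end{thm}

\begin{proof}
In this proof $K$ depends only on $K_0$. Let $K_1\ge1+K_0^2$ be the constant in \eqref{Hdiff} below, which also depends only on $K_0$. Put $\lambda=K_1+2$. Take any $\beta>2K_1\delta$, and then $\eps\in(0,1)$ with $2K_1(\eps+\delta)\le\beta$. For $x,y\in\cH_t$, let
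\[
N(x,y)=1+\|x\|^2+\|y\|^2,\qquad \psi(t,x,y)=\eps^{-1}\|x-y\|^2+\beta e^{\lambda t}N(x,y)^2 ,
\]
and $F(t,x,y)=v(t,x)-w(t,y)-\psi(t,x,y)$. We show that $F\le0$. The theorem follows by taking $x=y$ and letting $\beta\downarrow2K_1\delta$.

\medskip\noindent\emph{Step 1: a maximum point.} Suppose that $F>0$ somewhere. Since $F\le2K_0N-\beta N^2$, we can apply Lemma \ref{vp} in dimension $2n$, with $\kappa=\eps$. Denote the resulting point by $(t,x,y)$, so that $F(t,x,y)>0$. Put $\Psi=\psi+\Pi$, $N=N(x,y)$ and $b=\beta e^{\lambda t}$.

If $t=0$, the initial inequality and \eqref{lip} would give
\[
v(0,x)-w(0,y)\le\delta N+K_0\sqrt{3N}\|x-y\|\le\eps^{-1}\|x-y\|^2+(\delta+\eps K_0^2)N\le\psi(0,x,y).
\]
Hence $t>0$. From $F>0$ we also get $\beta\le bN\le2K_0$. At $(t,x,y)$, define
\[
p=D_x\Psi=\tfrac2\eps(x-y)+4bNx+D_x\Pi,\qquad q=-D_y\Psi=\tfrac2\eps(x-y)-4bNy-D_y\Pi .
\]
By maximality and \eqref{lip}, one of $\|p\|$, $\|q\|$ is at most $3K_0\sqrt N$. Therefore
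\begin{equation}\label{pq}
\|p-q\|\le8bN^{3/2}+2\eps,\qquad \|p\|+\|q\|\le K\sqrt N,\qquad \|x-y\|\le K\eps\sqrt N .
\end{equation}

\medskip\noindent\emph{Step 2: separation of the variables.} All parameters are now fixed, and $O$ and $o$ refer to $s\uparrow t$. Write $x_s=\E_sx$, $y_s=\E_sy$, and
\[
G_r=N+\|\nabla_rx\|^2+\|\nabla_ry\|^2,\qquad \tau(s)=\int_s^tG_r\,dr,\qquad \pi(s)=\Pi(t,x,y)-\Pi(s,x_s,y_s)\ge0 .
\]
We have $\beta e^{\lambda s}N(x_s,y_s)=bN+O(\tau)$ and $D\Pi(s,x_s,y_s)=\E_sD\Pi(t,x,y)$. Hence
\[
D\Psi(s,x_s,y_s)=(\E_sp,-\E_sq)+O(\tau).
\]
The Hessian of $\Psi(s,\cdot)$ is bounded on bounded sets, uniformly in $s$. So there is $c>0$ such that, for $s\le t$ and $\zeta,\zeta'$ in the unit ball of $\cH_s$,
\[
\Psi(s,x_s+\zeta,y_s+\zeta')\le\Psi(s,x_s,y_s)+\la p,\zeta\ra-\la q,\zeta'\ra+c\big(\|\zeta\|^2+\|\zeta'\|^2+\tau(s)^2\big).
\]
Let $a_1$ and $a_2$ be given by \eqref{adef} for the triples $(v,x,p)$ and $(-w,y,-q)$. Maximality gives
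\begin{equation}\label{sep}
a_1(s)+a_2(s)\le v(t,x)-w(t,y)-\big[\Psi(t,x,y)-\Psi(s,x_s,y_s)\big]+c\,\tau(s)^2 .
\end{equation}
On the other hand, $a_1(s)\ge v(s,x_s)$ and $a_2(s)\ge-w(s,y_s)$. Since $v$ and $w$ are continuous, it follows that
\[
\lim_{s\uparrow t}a_1(s)=a_1(t)=v(t,x),\qquad \lim_{s\uparrow t}a_2(s)=a_2(t)=-w(t,y).
\]
The function $-w$ is a subsolution for the Hamiltonian $(s,y,z,p)\mapsto-H_2(s,y,z,-p)$. Thus Lemma \ref{key} applies to both triples. The Cauchy--Schwarz inequality gives $\|(I-\E_s)D\Pi(t,x,y)\|^2\le4\pi(s)$, so that $\|p-\E_sp\|^2+\|q-\E_sq\|^2=O(\tau+\pi)$. Adding the two conclusions and using \eqref{sep}, we obtain
\begin{equation}\label{sum}
\psi(t,x,y)-\psi(s,x_s,y_s)+\pi(s)\le\int_s^tI_r\,dr+o(\tau+\pi),
\end{equation}
where $I_r=H_2(r,y_r,\nabla_ry,\E_rq)-H_1(r,x_r,\nabla_rx,\E_rp)$.

\medskip\noindent\emph{Step 3: the contradiction.} Put $\Delta_r=\|\nabla_rx-\nabla_ry\|$. By \eqref{H}, \eqref{pq} and Young's inequality,
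\begin{equation}\label{Hdiff}
\begin{split}
I_r&\le K\delta G_r+K\sqrt{G_r}\big(\Delta_r+bN^{3/2}+\eps\sqrt N\big)\\
&\le\eps^{-1}\Delta_r^2+bNG_r+K_1bN^2+K_1(\eps+\delta)G_r .
\end{split}
\end{equation}
Here $K_1$ does not depend on $\lambda$, $\beta$ or $\eps$. By \eqref{ito},
\[
\psi(t,x,y)-\psi(s,x_s,y_s)=\int_s^t\big[\eps^{-1}\Delta_r^2+2bNG_r+(\lambda-2)bN^2\big]dr+o(\tau).
\]
Insert both relations in \eqref{sum}. Since $\lambda-2=K_1$ and $bN-K_1(\eps+\delta)\ge\beta/2$, we get $\frac\beta2\tau+\pi\le o(\tau+\pi)$. This is impossible, because $\tau(s)>0$ for $s<t$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Under Assumption \ref{a1}, the value function of Problem \ref{prob} is the unique continuous viscosity solution $v$ of \eqref{hjb} such that $v(0,\cdot)=g$ and $|v(t,\eta)|/(1+\|\eta\|^2)$ is bounded on $\cD$.
\end{thm}

\begin{proof}
By Lemmas \ref{dpplem} and \ref{short} and Theorem \ref{exist}, $V$ is such a solution, and it satisfies \eqref{lip}. If $v$ is another one, increase $K_0$ if necessary, and apply Theorem \ref{comp} with $\delta=0$ to the pairs $(v,V)$ and $(V,v)$.
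\end{proof}

\section{Stochastic Hamilton Systems, Decoupling and Representations of Controls}

\subsection{Stochastic Hamilton Systems}

Let Assumptions \ref{a1} and \ref{a2} hold, and put
\[
\cL(s,y,z,u,p)=\ell(s,y,z,u)-\la p,f(s,y,z,u)\ra .
\]
Strong convexity gives a unique minimizer $\hat u(s,y,z,p)$ of $\cL$ over $\cU_s$. It is Lipschitz in $(y,z,p)$, because $D_u\cL$ is Lipschitz in these variables and strongly monotone in $u$. It is Borel, as a limit of the selections in Lemma \ref{hlem}.

The adjoint process of a solution $(Y,\Gamma,u)$ of \eqref{state} is defined by
\begin{equation}\label{adj}
dp=D_y\cL(s,Y,\Gamma,u,p)\,ds+D_z\cL(s,Y,\Gamma,u,p)\,dM,\qquad p(0)=Dg(Y(0)).
\end{equation}
The \emph{stochastic Hamilton system} consists of \eqref{state}, \eqref{adj} and $u=\hat u(s,Y,\Gamma,p)$. It is a fully coupled mean-field forward-backward equation with jumps. In the LQ case, the adjoint process of \cite{TM} is $k=-p/2$.

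\begin{lem}\label{diff}
Equation \eqref{adj} has a unique solution. It satisfies $\sup_s\|p(s)\|\le K(1+\|\eta\|+\|u\|_\cA)$, and $p(t)$ depends continuously on $(\eta,u)$. For any other pair $(\eta',u')$, with $\Delta\eta=\eta'-\eta$ and $\Delta u=u'-u$,
\begin{equation}\label{second}
\begin{split}
\Big|J(t,\eta';u')-J(t,\eta;u)&-\la p(t),\Delta\eta\ra-\int_0^t\la D_u\cL(s,Y,\Gamma,u,p),\Delta u\ra\,ds\Big|\\
&\le K(1+\|\eta\|+\|u\|_\cA)\big(\|\Delta\eta\|^2+\|\Delta u\|_\cA^2\big).
\end{split}
\end{equation}
For every open ball of $\cH_T$ there is a constant $A$ such that, for all $t$, the function $V(t,\cdot)-A\|\cdot\|^2$ is concave on the part of that ball in $\cH_t$.
\end{lem}

\begin{proof}
Equation \eqref{adj} is a linear forward equation with bounded operator coefficients. Picard iteration, Gronwall's inequality and Lemma \ref{bsde} give the first assertions.

Put $\Theta=(Y,\Gamma,u)$ and $\Delta\Theta=\Theta'-\Theta$. Apply \eqref{ito} to $\la p,Y'-Y\ra$. The expression inside the absolute value in \eqref{second} becomes
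\[
g(Y'(0))-g(Y(0))-\la Dg(Y(0)),\Delta Y(0)\ra+\int_0^t\big[\cL(s,\Theta',p)-\cL(s,\Theta,p)-\la D_\Theta\cL(s,\Theta,p),\Delta\Theta\ra\big]ds .
\]
Taylor's formula and \eqref{stab} now give \eqref{second}.

On a given ball, Lemma \ref{dpplem} lets us restrict the infimum defining $V$ to a bounded set of controls. For those controls, \eqref{second} shows that $J(t,\cdot\,;u)-A\|\cdot\|^2$ is concave, with a common $A$. An infimum of concave functions is concave.
\end{proof}

\subsection{Existence and Uniqueness of Optimal Controls, and Decoupling}

The cost need not be weakly lower semicontinuous, so weak compactness does not produce an optimal control. We use instead that the gradient of $V$ supplies a \emph{terminal} value for the adjoint process. With this value, both equations of the Hamilton system can be read as one BSDE.

\begin{thm}\label{gen}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $t>0$. For $\eta\in\cH_t$, the following are equivalent:
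\begin{enumerate}
\item[(a)] $V(t,\cdot)$ is Fr\'echet differentiable at $\eta$;
\item[(b)] Problem \ref{prob} has a unique optimal control $u^*$, and every minimizing sequence converges to it in $\cA[0,t]$.
\end{enumerate}
These conditions hold on a dense $G_\delta$ subset of $\cH_t$. When they hold, we also have the following.
\begin{enumerate}
\item[(i)] The optimal triple $(Y,\Gamma,u^*)$ and its adjoint process $p$ solve the stochastic Hamilton system. They are determined by the unique solution $(Y,p,\Gamma,Q)$ of the BSDE
\begin{equation}\label{char}
\left\{\begin{aligned}
dY&=f(s,Y,\Gamma,\hat u)\,ds+\Gamma\,dM,&Y(t)&=\eta,\\
dp&=D_y\cL(s,Y,\Gamma,\hat u,p)\,ds+Q\,dM,\quad&p(t)&=DV(t,\eta),
\end{aligned}\right.
\end{equation}
where $\hat u=\hat u(s,Y,\Gamma,p)$.
\item[(ii)] For every $s\le t$, $V(s,\cdot)$ is Fr\'echet differentiable at $Y(s)$, and $p(s)=DV(s,Y(s))$. Hence
\[
u^*(s)=\hat u\big(s,Y(s),\Gamma(s),DV(s,Y(s))\big)\qquad\text{for almost every }s .
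\]
\item[(iii)] The HJB equation holds at $(t,\eta)$ without a test function: $\lim_{s\uparrow t}\cR_V(s,t,\eta)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
In this proof $K$ may also depend on $\|\eta\|$.

\medskip\noindent\emph{(a) implies (b) and (i).} Let $u^j$ be $\eps_j$-optimal, with $1\ge\eps_j\to0$. Let $(Y^j,\Gamma^j,p^j)$ be the corresponding processes. For $\|\zeta\|=1$ and $r\in(0,1)$, \eqref{second} gives
\[
V(t,\eta+r\zeta)\le V(t,\eta)+\eps_j+r\la p^j(t),\zeta\ra+Kr^2 .
\]
By (a), the left side equals $V(t,\eta)+r\la DV(t,\eta),\zeta\ra+o(r)$, uniformly in $\zeta$. Take the supremum over $\zeta$, let $j\to\infty$, and then let $r\to0$. This shows that
\begin{equation}\label{pconv}
\|p^j(t)-DV(t,\eta)\|\to0 .
\end{equation}

Put $\hat u^j=\hat u(s,Y^j,\Gamma^j,p^j)$. Strong convexity gives
\[
\la D_u\cL(s,Y^j,\Gamma^j,u^j,p^j),\hat u^j-u^j\ra\le-L^{-1}\|\hat u^j-u^j\|^2 .
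\]
Applying \eqref{second} to the admissible control $u^j+r(\hat u^j-u^j)$, we get $-\eps_j\le(Kr^2-r/L)\|\hat u^j-u^j\|_\cA^2$. A fixed small $r$ yields
\begin{equation}\label{uconv}
\|\hat u^j-u^j\|_\cA^2\le K\eps_j .
\end{equation}

Now let $\Delta$ denote the difference between the processes with indices $i$ and $j$. The norms $\|p^j(s)\|$ are uniformly bounded, and $\hat u$ is Lipschitz. So both $\|\Delta u\|$ and the norm of the drift of $(\Delta Y,\Delta p)$ are at most
\[
K\big(\|\Delta Y\|+\|\Delta\Gamma\|+\|\Delta p\|+\|\hat u^i-u^i\|+\|\hat u^j-u^j\|\big).
\]
Apply the backward estimate \eqref{stab} to $(\Delta Y,\Delta p)$. By \eqref{pconv} and \eqref{uconv}, $(Y^j,\Gamma^j,p^j)$ is a Cauchy sequence, and hence so is $(u^j)$. Its limit is optimal by \eqref{second}. Interlacing two minimizing sequences shows that the limit is always the same. This proves (b).

For the constant sequence $u^j=u^*$, \eqref{pconv} and \eqref{uconv} give $p(t)=DV(t,\eta)$ and $u^*=\hat u(s,Y,\Gamma,p)$. So the Hamilton system and \eqref{char} hold. The same use of \eqref{stab} proves uniqueness for \eqref{char}, because $\sup_s\|p(s)\|$ is finite for any solution.

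\medskip\noindent\emph{(b) implies (a).} Let $p$ be the adjoint process of $u^*$, and let $\zeta_j\to0$ in $\cH_t$ with $\zeta_j\ne0$. Choose $u^j$ that is $\|\zeta_j\|^2$-optimal for $\eta+\zeta_j$. By \eqref{lip} and \eqref{second}, $(u^j)$ is a minimizing sequence for $\eta$, so $u^j\to u^*$. If $p^j$ is the adjoint process of $(\eta,u^j)$, then $p^j(t)\to p(t)$. By \eqref{second},
\[
\la p^j(t),\zeta_j\ra-K\|\zeta_j\|^2\le V(t,\eta+\zeta_j)-V(t,\eta)\le\la p(t),\zeta_j\ra+K\|\zeta_j\|^2
\]
for large $j$. This proves (a), with $DV(t,\eta)=p(t)$.

\medskip\noindent\emph{Genericity.} By Asplund's theorem \cite{Asp}, a continuous convex function on an open convex subset of a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ subset. Apply it to $A\|\cdot\|^2-V(t,\cdot)$ on an increasing sequence of balls, using Lemma \ref{diff}.

\medskip\noindent\emph{Proof of (ii).} The case $s=0$ is part of \eqref{adj}. For $s>0$, the restriction of $u^*$ to $[0,s]$ is optimal for $(s,Y(s))$. Any minimizing sequence for that problem, continued by $u^*$ on $(s,t]$, is minimizing for $(t,\eta)$. So (b) holds at $(s,Y(s))$, and the implication just proved gives $DV(s,Y(s))=p(s)$.

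\medskip\noindent\emph{Proof of (iii).} Put $\rho=\rho(s,t,\eta)$. For $\zeta\in\cH_s$ with $\|\zeta\|\le\sqrt\rho\le1$, let
\[
F_s(\zeta)=V(s,\E_s\eta+\zeta)-V(t,\eta)-\la DV(t,\eta),\zeta\ra .
\]
Since $\rho(s,t,\eta+\zeta)\le3\rho$, \eqref{time} and (a) give $\sup|F_s|=o(\sqrt\rho)$. By Lemma \ref{diff}, $F_s-A\|\cdot\|^2$ is concave, with $A$ independent of $s$. A concave function bounded by $o(\sqrt\rho)$ on a ball of radius $\sqrt\rho$ has Lipschitz constant $o(1)$ on the concentric ball of half the radius. The same then holds for $F_s$.

For the controls in the proof of Theorem \ref{exist}, $\|Y(s)-\E_s\eta\|=O(\rho)$. So \eqref{taylor} holds with $\phi=V$, and both halves of that proof apply with $\phi=V$. This gives (iii).
\end{proof}

\begin{rmk}
Suppose that $f$ is affine and that $\ell$ and $g$ are convex. Then $V(t,\cdot)$ is convex. Together with Lemma \ref{diff}, this makes it Fr\'echet differentiable everywhere, so Theorem \ref{gen} applies to every terminal value. This includes the problem of \cite{TM}. The next example shows that without convexity the exceptional set can be nonempty.
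\end{rmk}

\begin{exa}\label{ex:non}
Let $n=m=d=1$, let $\mathscr F_0$ be trivial, and take
\[
U=[-1,1],\qquad f=u,\qquad \ell=\|u\|^2-4\|y\|^2,\qquad g(y)=y^2,\qquad (t,\eta)=(1,0).
\]
Both assumptions hold. For deterministic $v:[0,1]\to U$, put
\[
I(v)=\int_0^1\Big[v(s)^2-4\Big(\int_s^1v\,dr\Big)^2\Big]ds,\qquad I_*=\inf_vI(v)\le I(1)=-\tfrac13 .
\]
Since $Y(s)=-\E_s\int_s^1u\,dr$, Jensen's inequality gives $J(1,0;u)\ge Y(0)^2+\E[I(u)]\ge I_*$. The controls $\mathrm{sgn}(W(\eps))v(s)\mathbf 1_{\{s>\eps\}}$ have $Y(0)=0$, and their costs tend to $I(v)$ as $\eps\to0$. Hence $V(1,0)=I_*$.

Suppose that $u$ is optimal. Then $Y(0)=0$, $I(u)=I_*$ almost surely, and $Y(s)=-\int_s^1u\,dr$ for almost every $s$. By continuity in $L^2$, $\int_0^1u\,dr=0$ almost surely. But $I(|v|)<I(v)$ whenever $v\neq0$ and $\int_0^1v\,dr=0$. So $u=0$, which contradicts $I_*<0$. There is therefore no optimal control, and by Theorem \ref{gen}, $V(1,\cdot)$ is not Fr\'echet differentiable at $0$.
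\end{exa}

\subsection{Feedback Representation for Arbitrary Terminal Values}

We return to Assumption \ref{a1} alone. Divide $[0,T]$ into equal intervals of length $h$. Put $\alpha=h^{-1/2}$ and
\[
V_\alpha(t,y)=\inf_{\eta\in\cH_t}\big\{V(t,\eta)+\alpha\|y-\eta\|^2\big\}.
\]
Starting from $Y(T)=\xi$, treat the intervals $(s,t]$ in reverse order. Given $y=Y(t)$, proceed as follows.
\begin{enumerate}
\item Choose $\eta$ attaining $V_\alpha(t,y)$ up to $h^2$, and set $p=2\alpha\,\E_s(y-\eta)$.
\item On $(s,t]$, choose an admissible $u(r)$ attaining $H(r,\E_ry,\nabla_ry,p)$ up to $h$.
\item Solve \eqref{state} on $[s,t]$ with this control to obtain $Y(s)$.
\end{enumerate}
The rule does not depend on $\xi$. Although it runs backward in time, the control it produces is predictable.

\begin{thm}\label{feed}
Under Assumption \ref{a1}, there are $h_0>0$ and $K$, depending only on $L$ and $T$, with the following property. For $h\le h_0$ and every $\xi\in\cH_T$, any control constructed as above satisfies
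\[
J(T,\xi;u)\le V(T,\xi)+K(1+\|\xi\|^2)\sqrt h .
\]
\end{thm}

\begin{proof}
Take $h_0\le1$ so small that $\alpha\ge2K_0$. By \eqref{lip},
\[
V(t,\eta)+\alpha\|y-\eta\|^2\ge V(t,y)-K_0(1+2\|y\|)\|y-\eta\|+\tfrac\alpha2\|y-\eta\|^2 .
\]
Therefore, with $\eta$ as in the first step of the rule,
\begin{equation}\label{moreau}
0\le V(t,y)-V_\alpha(t,y)\le K(1+\|y\|^2)\sqrt h,\qquad \|p\|\le2\alpha\|y-\eta\|\le K(1+\|y\|).
\end{equation}

Consider one interval $(s,t]$. Put
\[
\rho_y=\rho(s,t,y),\qquad \Delta^2=\int_s^t\|\nabla_ry-\nabla_r\eta\|^2dr,\qquad \tau=\rho_y+\Delta^2 .
\]
Then $\rho(s,t,\eta)\le K\tau$. Lemma \ref{hlem} gives $\int_s^t\|u\|^2dr\le K\rho_y$. Let $\bar u$ be $h^2$-optimal for $(t,\eta)$, and mark its trajectory and coefficients by a bar. Lemma \ref{short} gives $\int_s^t\|\bar u\|^2dr\le K\tau$. By \eqref{Ys} and \eqref{sh1},
\[
\alpha\|Y(s)-\bar Y(s)\|^2\le\alpha\|y-\eta\|^2-\alpha\Delta^2-\int_s^t\la p,f_r-\bar f_r\ra\,dr+K\alpha h\tau .
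\]
We also have
\[
V_\alpha(s,Y(s))\le V(s,\bar Y(s))+\alpha\|Y(s)-\bar Y(s)\|^2,\qquad V(s,\bar Y(s))\le V(t,\eta)+h^2-\int_s^t\bar\ell_r\,dr .
\]
Combine these three inequalities. By \eqref{sh1} and \eqref{moreau}, replacing $f,\ell,\bar f,\bar\ell$ by $f^0,\ell^0,\bar f^0,\bar\ell^0$ causes an error of at most $K\sqrt h\,\tau$. The choices of $\eta$ and $u$ then give
\begin{align*}
V_\alpha(s,Y(s))+\int_s^t\ell_r\,dr-V_\alpha(t,y)\le{}&3h^2+K\sqrt h\,\tau-\alpha\Delta^2\\
&+\int_s^t\big[H(r,\E_r\eta,\nabla_r\eta,p)-H(r,\E_ry,\nabla_ry,p)\big]dr .
\end{align*}
By \eqref{H} and \eqref{moreau}, the last integral is at most $K\sqrt\tau\,(\sqrt h\|y-\eta\|+\Delta)\le K\sqrt h\,\tau+\frac\alpha2\Delta^2$. For $h_0$ small, the terms in $\Delta^2$ have a nonpositive sum. Hence
\begin{equation}\label{step}
V_\alpha(s,Y(s))+\int_s^t\ell_r\,dr\le V_\alpha(t,Y(t))+K\sqrt h\,\rho_y .
\end{equation}

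It remains to bound the sum of the numbers $\rho_y$. We have $\|Y(s)\|\le\|\E_sy\|+K\sqrt{h\rho_y}$ and $\|\E_sy\|^2=\|y\|^2-\rho_y+h(1+\|y\|^2)$. For $h_0$ small, this gives
\[
\|Y(s)\|^2+\tfrac12\rho_y\le\|Y(t)\|^2+Kh(1+\|Y(t)\|^2).
\]
By the discrete Gronwall inequality, both $\|Y(0)\|^2$ and the sum of $\rho_y$ over all intervals are at most $K(1+\|\xi\|^2)$. Sum \eqref{step} over the intervals. The theorem follows from \eqref{moreau} at times $0$ and $T$, since $V(0,\cdot)=g$.
\end{proof}

\end{document}
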